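# The Degrees of Monotonic Language Learning in Dependence on the Hypothesis Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Lange and Zeugmann (1993) arranged exact, class preserving and class comprising learning of indexed families under monotonicity constraints into a hierarchy of eleven types. They separated these types by reductions from the halting problem.

We strengthen their separations to a classification. For a fixed family, assign to each type the least Turing degree of an oracle that makes the family learnable in that type. We determine precisely which assignments of recursively enumerable degrees occur. In particular, without oracles exactly 22 combinations of the eleven types are realized. For exact and class preserving learning under the two weak constraints, we classify arbitrary Turing degrees, extending a theorem of Meyer (2001). Finally, we answer a question of Lange and Zeugmann: every family that is class comprisingly strong-monotonically learnable is contained in one that is exactly strong-monotonically learnable.

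## 1. Introduction

In the model of Gold (1967), a learner reads the strings of an unknown language and must converge to a description of it. Following Angluin (1980), we take the possible targets from an indexed family $\mathcal L$ of uniformly recursive languages. The monotonicity constraints of Jantke (1991), Wiehagen (1991) and Kapur (1992) ask the learner to proceed by generalization or by specialization. Their effect depends on the hypotheses available. An *exact* learner uses the given enumeration of $\mathcal L$. A *class preserving* learner may use another enumeration of the same languages, and a *class comprising* learner may also add languages.

The main theorem of Lange and Zeugmann (1993, Proposition 2) shows that these choices matter under almost every constraint they consider. We refer to that paper as LZ. Zeugmann, Lange and Kapur (1995) characterized monotonic learning types, and Lange, Zeugmann and Kapur (1996) compared them with further ones. Jain, Stephan and Ye (2008) studied prescribed hypothesis spaces, and Berger et al. (2020) mapped many restrictions in the class comprising setting.

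The closest work on oracles is that of Meyer (2001). For each set $A$ computable from the halting problem, she constructed a family that is exactly conservatively learnable with oracle $B$ if and only if $A\le_T B$. Since conservative and weak-monotonic learning are equivalent, this prescribes the difficulty of a family for one type.

We ask how the difficulties of *a single family for all the types* are related. Pairwise separations do not settle this, since the types obey laws that are not inclusions. For example, we prove that a family is exactly strong-monotonically learnable if and only if it is both class preservingly strong-monotonically learnable and exactly weak-monotonically learnable.

First, we give a complete list of laws for recursively enumerable (r.e.) degrees. Every assignment of such degrees that obeys them is realized by a family of regular languages (Theorem 1). All separations between the eleven types of LZ are special cases. Next, we remove the restriction to r.e. degrees for four types simultaneously, one of which is the type in Meyer's theorem (Theorem 7). Finally, we solve the problem about class comprising strong-monotonic learning posed in Section 6 of LZ (Theorem 9). We know of no earlier solution.

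Section 2 fixes notation. Section 3 proves the classification, Section 4 treats arbitrary degrees, and Section 5 solves the problem of LZ. Section 6 lists what remains open.

## 2. Preliminaries

Let $\mathbb N=\{0,1,\dots\}$, and let $K$ be the halting problem. Languages are sets of strings over a finite alphabet containing $0$ and $1$, and $\varepsilon$ is the empty string. The symbol $\subset$ denotes proper inclusion.

An *indexed family* $\mathcal L=(L_i)_{i\in\mathbb N}$ is a uniformly recursive sequence of non-empty languages. It is an *antichain* if no member is a proper subset of another. A *hypothesis space* for $\mathcal L$ is a uniformly recursive sequence $\mathcal H=(H_j)_{j\in\mathbb N}$ containing every $L_i$. A *text* for $L$ is an infinite sequence of strings with range $L$.

**Definition 1. (Gold, 1967)** A learner is an algorithm that reads a text one string at a time. It may abstain at first, and afterwards it outputs a number at every step. It *learns $\mathcal L$ with respect to $\mathcal H$* if, on every text for every $L\in\mathcal L$, its outputs converge to some $j$ with $H_j=L$.

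Forbidding later abstentions loses nothing, since the learner can repeat its last guess.

**Definition 2. (Gold, 1967; Jantke, 1991; Kapur, 1992)** Let $H,H'$ be the languages of two consecutive guesses on a text for a member of $\mathcal L$. Let $S$ be the set of strings read when $H'$ is guessed. The constraints are:

- $FIN$: the output never changes;
- $SMON$: $H\subseteq H'$;
- $SMON^d$: $H\supseteq H'$;
- $WMON$: if $S\subseteq H$, then $H\subseteq H'$;
- $WMON^d$: if $S\subseteq H$, then $H\supseteq H'$.

We write $LIM$ when there is no constraint, and we call $H$ *refuted* if $S\not\subseteq H$.

For a constraint $X$, the *types* $EX$, $X$ and $CX$ consist of the families learnable under $X$ with respect to $\mathcal L$ itself, some space with the same range as $\mathcal L$, and some arbitrary space, respectively. For a type $Y$, we write $Y[B]$ when the learner has oracle $B$. Families and hypothesis spaces always remain uniformly recursive without an oracle.

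We use two known results.

**Proposition 1.**

1. (LZ, Proposition 2) $ELIM=LIM=CLIM=CWMON^d$.
2. (Angluin, 1980) $\mathcal L\in ELIM$ if and only if there are uniformly r.e. finite sets $T_i\subseteq L_i$ such that no $L\in\mathcal L$ satisfies $T_i\subseteq L\subset L_i$.

**Definition 3.** A family $\mathcal L$ *has degree $\mathbf a$ for $Y$* if, for all $B$,
$$\mathcal L\in Y[B]\iff \deg(B)\ge\mathbf a .$$
It has degree $\infty$ for $Y$ if it belongs to no $Y[B]$. We place $\infty$ above all Turing degrees and write $\vee$ for the join.

**Definition 4.** Fix $\mathcal L$ and $\mathcal H$. A *pair* $(T,j)$ consists of an index $j$ and a finite non-empty set $T\subseteq H_j$. It is *$X$-safe* if every $L\in\mathcal L$ with $T\subseteq L$ satisfies the condition below.

| $X$ | $FIN$ | $SMON$ | $SMON^d$ | $WMON$ |
|---|---|---|---|---|
| condition | $L=H_j$ | $L\supseteq H_j$ | $L\subseteq H_j$ | not $L\subset H_j$ |

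The pair *covers* $H_j$. An *$X$-certificate* is a set of $X$-safe pairs that covers every member of $\mathcal L$.

The next lemma is a relativized version of the familiar characterizations by finite sets (cf. Lange and Zeugmann, 1992; Zeugmann, Lange and Kapur, 1995).

**Lemma 1.**

1. If $\mathcal L$ is learnable with oracle $B$ with respect to $\mathcal H$ under one of these four constraints $X$, then it has a $B$-r.e. $X$-certificate.
2. The converse holds for $FIN$ and for $WMON$. In the latter case the learner can be chosen to obey $WMON^d$ as well.
3. The converse holds for $SMON$ if $\mathcal H$ is class preserving. For arbitrary $\mathcal H$, a $B$-r.e. $SMON$-certificate gives $\mathcal L\in CSMON[B]$.

*Proof.* (1) Enumerate $(T,j)$ whenever the learner outputs $j$ on a finite sequence with non-empty range $T\subseteq H_j$. The final guesses cover $\mathcal L$.

If $T\subseteq L\in\mathcal L$, the sequence extends to a text for $L$, on which the guesses lead from $H_j$ to $L$. This gives safety for the first three constraints. Under $WMON$, the inclusion $L\subset H_j$ would force all later guesses to contain $H_j$, so $L$ would not be learnt.

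(2) For $FIN$, wait for a pair $(T,j)$ with $T\subseteq S$, and output $j$.

For $WMON$, keep the current guess while it is unrefuted. If at step $x$ it is refuted or absent, select the first pair enumerated within $x$ steps that satisfies $T\subseteq S\subseteq H_j$, and guess $j$. If there is none, change nothing. This learner obeys both weak constraints.

A fixed pair covering the target $L$ is eventually always eligible. From then on no later pair is selected, and a refuted pair is never selected again. Hence the learner settles on a pair with $T\subseteq L\subseteq H_j$. Safety gives $H_j=L$.

(3) Every $SMON$-safe pair is $WMON$-safe, so the same learner succeeds. When it abandons $(T,j)$, its new guess contains $T$. If $\mathcal H$ is class preserving, that guess belongs to $\mathcal L$ and therefore contains $H_j$. For arbitrary $\mathcal H$, pass to the space of finite unions and guess the union of all languages selected so far. Each of them is contained in the target. q.e.d.

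## 3. Separations

For a family $\mathcal L\in LIM$, we name its degrees, when they exist, as follows.

| | exact | class preserving | class comprising |
|---|---|---|---|
| $LIM$ | $\mathbf 0$ | $\mathbf 0$ | $\mathbf 0$ |
| $WMON^d$ | $v_E$ | $v_P$ | $\mathbf 0$ |
| $WMON$ | $w_E$ | $w_P$ | $w_C$ |
| $SMON$ | $s_E$ | $s_P$ | $s_C$ |
| $FIN$ | $f$ | $f$ | $f$ |
| $SMON^d$ | $f$ | $f$ | $u$ |

The zeros come from Proposition 1, and Theorem 2 below justifies the repeated entry $f$. We call the ten named entries the *profile* of $\mathcal L$.

**Theorem 1.** *Let each of the ten entries be an r.e. degree or $\infty$. They form the profile of a family in $LIM$ if and only if the following conditions hold.*

- **(P1)** $f\ge u$, $\;f\ge s_E\ge s_P\ge s_C$, $\;w_E\ge w_P\ge w_C$ *and* $v_E\ge v_P$. *Moreover,* $s_E\ge w_E\ge v_E$, $\;s_P\ge w_P\ge v_P$ *and* $s_C\ge w_C$.
- **(P2)** $s_E=s_P\vee w_E$.
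- **(P3)** $w_E\ne\infty$. *If $s_C\neq\infty$, then $s_E\ne\infty$.*
- **(P4)** *If $u\ne\infty$, then $w_E=\mathbf 0$ and $f=s_P\ne\infty$.*

*Every such profile is realized by a family of regular languages.*

Necessity will follow from Theorem 2. For sufficiency, Lemma 2 provides two operations on families, and Theorems 3 and 4 determine the profiles of the families to which we apply them.

**Theorem 2.** *For every oracle $B$ the following hold.*

1. $ESMON[B]=SMON[B]\cap EWMON[B]$.
2. *Every family in $CSMON^d[B]$ is an antichain. Every antichain is in $EWMON$. Every antichain in $SMON[B]$ is in $FIN[B]$.*
3. $EFIN[B]=FIN[B]=CFIN[B]=ESMON^d[B]=SMON^d[B]$.
4. $CSMON[B]\subseteq ESMON[K]$, $\;CSMON^d[B]\subseteq EFIN[K]$ *and* $LIM\subseteq EWMON[K]$.

Assertion (3) and the first two statements of (2) relativize arguments of LZ. The last inclusion in (4) is a standard consequence of Angluin's theorem.

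*Proof.* We use Lemma 1 throughout.

(1) The inclusion from left to right is clear. For the converse, take a $B$-r.e. $SMON$-certificate for a class preserving space $\mathcal H$, and a $B$-r.e. $WMON$-certificate for the space $\mathcal L$. Whenever they contain $(T,j)$ and $(T',i)$, respectively, with $T\cup T'\subseteq H_j\cap L_i$, enumerate $(T\cup T',i)$. These pairs cover $\mathcal L$.

Safety of $(T,j)$ gives $H_j\subseteq L_i$. Since $T'\subseteq H_j\in\mathcal L$, safety of $(T',i)$ excludes proper inclusion. Thus $H_j=L_i$, and the new pair is $SMON$-safe.

(2) If an $SMON^d$-safe pair covers $L$, and $L\subseteq L'\in\mathcal L$, then safety gives $L'\subseteq L$. This proves the first statement. Now consider an antichain with a class preserving space. Every pair is $WMON$-safe, and every $SMON$-safe or $SMON^d$-safe pair is $FIN$-safe. The other two statements follow.

(3) The last argument also gives $SMON^d[B]\subseteq FIN[B]$. It remains to prove $CFIN[B]\subseteq EFIN[B]$. For this, replace each pair $(T,j)$ of a $FIN$-certificate by all $(T,i)$ with $T\subseteq L_i$.

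(4) If $\mathcal L\in CSMON[B]$, then the set of all $SMON$-safe pairs for the space $\mathcal L$ covers $\mathcal L$. This set is co-r.e., and hence recursive in $K$. If $\mathcal L\in CSMON^d[B]$, the same holds for the $FIN$-safe pairs, by the proof of (2). Finally, with the sets $T_i$ of Proposition 1, the pairs $(T,i)$ with $T_i\subseteq T$ form a co-r.e. $WMON$-certificate. q.e.d.

Let $\mathcal L\oplus\mathcal L'$ list the languages $0L_i$ and $1L'_i$ alternately. Let $\mathcal L^\bot$ list $\{\varepsilon\}$, followed by the languages $\{\varepsilon\}\cup0L_i$. The use of a singleton to permit mind changes comes from Theorem 11 of LZ.

**Lemma 2.**

1. For every type $Y$, we have $\mathcal L\oplus\mathcal L'\in Y[B]$ if and only if $\mathcal L,\mathcal L'\in Y[B]$.
2. For the six types $Y$ with constraint $SMON$ or $WMON$, we have $\mathcal L^\bot\in Y[B]$ if and only if $\mathcal L\in Y[B]$.
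3. If $\mathcal L\in LIM$, then $\mathcal L^\bot\in EWMON^d$.

*Proof.* Write $Z^-=\{z\mid 0z\in Z\}$.

(1) Two learners are combined by inspecting the first symbol of the text. For the converse, by symmetry, restrict a learner of the sum to the first summand. In the class comprising case, replace $H_j$ by $H_j^-$.

In the other two cases one can decide to which summand $H_j$ belongs. Suppress all guesses from the second summand, repeating the last retained guess if there is one, and remove the leading $0$. Under $FIN$, $SMON$ and $SMON^d$ nothing is suppressed, since every guess is comparable with the target. Under a weak constraint, a retained guess followed by a suppressed one is already refuted, because the two are incomparable. Its later replacement is therefore allowed.

(2) Given a certificate for $\mathcal L$, replace $T$ by $0T$ and $H_j$ by $\{\varepsilon\}\cup0H_j$. Add the hypothesis $\{\varepsilon\}$, paired with $T=\{\varepsilon\}$.

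Conversely, given a certificate for $\mathcal L^\bot$, retain the pairs with
$$\varepsilon\in H_j,\qquad T\subseteq\{\varepsilon\}\cup 0T^-,\qquad T^-\ne\emptyset.$$
Every pair covering a member other than $\{\varepsilon\}$ is retained, since safety excludes $T=\{\varepsilon\}$. Passing to $T^-$ and $H_j^-$ gives a certificate for $\mathcal L$. Enumerating only the non-empty $H_j^-$ keeps a class preserving space class preserving, and it turns the space $\mathcal L^\bot$ into $\mathcal L$.

(3) Feed the non-empty input strings, without their leading $0$, to an exact learner for $\mathcal L$. Guess $\{\varepsilon\}$ until it has received data and made a guess. Afterwards, let $i$ be its current guess. Output the index corresponding to $i$ if the previous output was absent, was $\{\varepsilon\}$, or was that same index. Otherwise guess $\{\varepsilon\}$.

This converges correctly. Every change either descends to $\{\varepsilon\}$ or leaves the refuted guess $\{\varepsilon\}$. q.e.d.

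We now construct the basic families. Fix $A\le_TK$ and a recursive approximation $(A_r)_{r\in\mathbb N}$ to it. Whenever $A$ is assumed r.e., we take the approximation to be increasing.

Each family consists of disjoint *blocks*, one for each $n$. Within block $n$, let $\alpha_t$ be the first $n$ bits of $A_{n+t}$, and define:

- $\ell(t)$ is the least $r$ with $\alpha_r=\alpha_t$;
- $D=\{t\mid \ell(t)=t\}$;
- $c=c(n)$ is the least $t$ such that $\alpha_t$ is an initial segment of $A$;
- $t$ is *final* if $\alpha_r=\alpha_t$ for all $r\ge t$;
- if $t$ is not final, $e(t)$ is the least $r>t$ with $\alpha_r\ne\alpha_t$.

The set $D$ is finite, is decidable uniformly in $n$, and contains $0$, $c$ and every $\ell(t)$. The relation $e(t)=r$ is decidable, and $A$ computes the function $c$. Almost all $t$ are final. For final $t$ we have $\ell(t)=c$ and $\max D\le t$. If $A$ is r.e., then $c=\max D$, and $t$ is final exactly when $t\ge c$.

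Part (a) of the next lemma is the argument of Miller and Martin (1968).

**Lemma 3.** We have $A\le_TB$ if either

- (a) $B$ computes a function $g$ with $g(n)\ge c(n)$ for almost all $n$, or
- (b) $B$ enumerates a set of tuples $(n,t)$ in which each $t$ is final in block $n$ and infinitely many $n$ occur.

*Proof.* (a) Suppose the inequality holds from $n_0$ on. Given $x$, search for $n>\max\{x,n_0\}$ such that $A_{n+t}(x)$ is constant for $t\le g(n)$. All large $n$ qualify. Taking $t=c(n)$ shows that the constant is $A(x)$.

(b) Wait for $(n,t)$ with $n>x$, and output $A_{n+t}(x)$. q.e.d.

In block $n$, identify the number $x$ with the string $1^n0^{x+1}$. Use the strings $1^n01^{k+1}$ to code, effectively and injectively, one symbol $*$ and *markers* $m(t,d)$ and $m(t,d,r)$. Put
$$\mu(t,d)=\begin{cases}\emptyset&\text{if $t$ is final},\\ \{m(t,d,e(t))\}&\text{otherwise.}\end{cases}$$
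Each block contains its copy of $\mathbb N$ and the following *traps* $F_{t,d}$.

| family | trap $F_{t,d}$ | parameters |
|---|---|---|
| $\mathcal F_1$ | $[0,d]\cup\{m(t,d)\}$ | $d\le t$, $\;t\in D$ |
| $\mathcal F_2$ | $[0,d]\cup\{m(t,d)\}$ | $d=t\in D$ |
| $\mathcal F_3$ | $[0,d]\cup\{m(t,d),*\}$ | $d=t\in D$ |
| $\mathcal F_4$ | $[0,d]\cup\mu(t,d)$ | $d\le\ell(t)$ |
| $\mathcal F_5$ | $[0,d]\cup[t+2,\infty)\cup\mu(t,d)$ | $d\le\ell(t)$, $\;d\in D$ |
| $\mathcal F_6$ | $[0,d]\cup\mu(t,d)$ | $d\le\ell(t)$, $\;d\in D$ |
| $\mathcal F_7$ | $[0,d]\cup\{t+2\}\cup\mu(t,d)$ | $d\le\ell(t)$, $\;d\in D$ |

Index each family by listing, without repetition, the names $(n)$ of the copies of $\mathbb N$ and the names $(n,t,d)$ of the traps. We obtain indexed families of regular languages.

The families $\mathcal F_1$ and $\mathcal F_4$ adapt those in Theorems 9 and 2 of LZ, and delayed markers occur in their Theorems 3 and 5. Here the markers are arranged so that abandoning an unrefuted guess reveals a final stage.

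Two facts will be used repeatedly.

- **(F1)** The least number missing from $F_{t,d}$ is $d+1$, because $d\le t$.
- **(F2)** A marker belongs to at most one member of a family. Together with (F1), this shows that $\mathcal F_1,\mathcal F_2,\mathcal F_3$ are antichains. In the other families, a member properly contained in another member is a trap with final $t$.

**Theorem 3.** *For every $A\le_TK$,*

1. $\mathcal F_5,\mathcal F_7\in EWMON[A]\cap CSMON$, *and* $\mathcal F_7\in WMON$.

*If $A$ is r.e., then also*

2. $\mathcal F_1,\mathcal F_2,\mathcal F_3\in EFIN[A]$, *and* $\mathcal F_4,\mathcal F_5,\mathcal F_6\in ESMON[A]$;
3. $\mathcal F_1,\mathcal F_2\in CSMON^d$, $\;\mathcal F_2,\mathcal F_3\in CSMON$, $\;\mathcal F_4\in LIM$ *and* $\mathcal F_6\in SMON$.

*Proof.* We describe certificates block by block, writing languages in place of their indices. The hypothesis space consists of the family and any additional languages displayed. Since blocks are disjoint, safety need only be checked within a block.

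Every certificate includes the pairs $(\{m\},F)$, where $m$ is a marker in the trap $F$. These form an r.e. set and are safe in all four senses. Thus only $\mathbb N$ and the traps without markers remain to be covered.

*Claim A.* $\mathcal F_5,\mathcal F_7\in EWMON[A]$.

The pair $([0,c+1],\mathbb N)$ is $WMON$-safe by (F1) and (F2), since traps with final $t$ have $d\le c$. For all admissible $t,d$, add
$$([0,d]\cup\{t+2\},\;F_{t,d}).\tag{1}$$
Suppose a trap lies between the two components. Its least missing number is $d+1$, and its least number above $d$ is $t+2$. Hence it is $F_{t,d}$, and (1) is $WMON$-safe.

*Claim B.* $\mathcal F_2,\mathcal F_3,\mathcal F_5,\mathcal F_7\in CSMON$. If $A$ is r.e., then $\mathcal F_6\in SMON$.

Let $x^+$ be the least element of $D$ that is at least $x$, or $\infty$ if there is none. Intervals of numbers with right endpoint $x^+$ are uniformly recursive, since $y\le x^+$ holds exactly when $D\cap[x,y)=\emptyset$.

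In these five families, a trap containing $[0,x]$ has $d\ge x$ and $d\in D$. Hence all pairs $([0,x],[0,x^+])$ are $SMON$-safe. For $x>\max D$ they cover $\mathbb N$. This settles $\mathcal F_2$ and $\mathcal F_3$.

These pairs also cover the traps of $\mathcal F_6$ without markers. If $A$ is r.e., then $\max D=c$, so every $[0,x^+]$ belongs to $\mathcal F_6$. The space is therefore class preserving.

For $\mathcal F_7$, add the pairs $(T,T)$ with $T=[0,d]\cup\{t+2\}$. For $\mathcal F_5$, add
$$\bigl([0,d]\cup\{t+2\},\;[0,d]\cup[t+2,(t+2)^+]\bigr).$$
These are $SMON$-safe, because a member of $\mathcal F_5$ containing a number $x$ contains $[x,x^+]$. For final $t$ we have $(t+2)^+=\infty$, so $F_{t,d}$ is covered.

*Claim C.* $\mathcal F_7\in WMON$.

Put $J_x=\mathbb N$ if $x^+=\infty$. Otherwise put $J_x=F_{d,d}$ with $d=x^+$. This trap exists because $\ell(d)=d$.

The sets $J_x$ are uniformly recursive. A number $y\le x^+$ belongs to $J_x$, and if $y>x^+$ we can compute $d$ and consult $F_{d,d}$. A marker $m(t,d',r)$ belongs to $J_x$ exactly when $t=d'=x^+$ and $r=e(t)$, which is decidable.

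The pair $([0,x],J_x)$ is $WMON$-safe. If $x^+=\infty$, no trap contains $[0,x]$. Otherwise, suppose $[0,x]\subseteq F_{t',d'}\subseteq F_{d,d}$. The first inclusion gives $d'\ge d$, and the second gives $d'\le d$. Since $t'+2\in F_{d,d}$ and $t'+2>d$, we also get $t'=d$.

These pairs cover $\mathbb N$. Adding the pairs (1), which need no oracle, gives an r.e. certificate for a class preserving space.

*Claim D.* Assertion (2) holds.

Every trap now has $d\le\max D=c$, so $([0,c+1],\mathbb N)$ is $FIN$-safe. This settles the first three families. For $\mathcal F_4$ and $\mathcal F_6$, add $([0,d],F_{t,d})$ for $t\ge c$. The two components are equal, so these pairs are $SMON$-safe.

For $\mathcal F_5$, add the pairs (1) with $t\ge c$. A trap containing $t+2>c$ contains it in its infinite interval, and hence contains $[t+2,\infty)$. These pairs are therefore $SMON$-safe too.

*Claim E.* $\mathcal F_1,\mathcal F_2\in CSMON^d$, and $\mathcal F_4\in LIM$.

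Let $U_y=\mathbb N\cup\{m(t,d)\mid t\in D,\ t\ge y,\ d\le t\}$. Until a marker appears, let $x$ be the largest number read, and guess $U_y$ for
$$y=\max\bigl(\{0\}\cup\{r+1\mid r\in D,\ r<x\}\bigr).$$
When a marker appears, switch permanently to its trap.

The number $y$ never decreases, so the sets $U_y$ descend. They contain the target, since a trap containing $x$ has $y\le x\le d\le t$. On a text for $\mathbb N$, the number $y$ converges to $\max D+1$, and then $U_y=\mathbb N$.

For $\mathcal F_4$, apply Proposition 1(2). Use $\bigcup_{d\in D}[0,d+1]$ for $\mathbb N$, and use each trap, which is finite, for itself. q.e.d.

**Theorem 4.** *Each of the following memberships implies $A\le_TB$.*

1. $\mathcal F_1\in CSMON[B]$; $\;\mathcal F_2\in FIN[B]$; $\;\mathcal F_3\in CSMON^d[B]$; $\;\mathcal F_4\in CWMON[B]$.
2. $\mathcal F_5\in WMON^d[B]$; $\;\mathcal F_6\in EWMON^d[B]$; $\;\mathcal F_7\in EWMON^d[B]$.

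*Proof.* (1) Take a $B$-r.e. certificate. Given $n$, search for a pair $(T,j)$ in it such that $T$ consists of numbers of block $n$. With $x=\max T$, require in addition that $*\notin H_j$ in the case of $\mathcal F_3$, and that $[0,x+1]\subseteq H_j$ in the other cases. The search ends, because a pair covering $\mathbb N$ qualifies.

If $x\le c$, then safety fails:

- in $\mathcal F_1$, the trap $F_{c,x}$ contains $T$ and omits $x+1\in H_j$;
- in $\mathcal F_2$, both $\mathbb N$ and $F_{c,c}$ contain $T$;
- in $\mathcal F_3$, the trap $F_{c,c}$ contains $T$ and $*$;
- in $\mathcal F_4$, for final $t$ we have $T\subseteq F_{t,x}=[0,x]\subset H_j$.

Thus $x>c(n)$, and Lemma 3(a) applies.

(2) Fix a learner with oracle $B$. A *retraction in block $n$* is a finite sequence of numbers of that block such that, on reading its last item, the learner changes from an unrefuted guess $H$ to a different language $H'$. The retractions form a $B$-r.e. set, because inequality of hypotheses is r.e.

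A retraction is an initial segment of a text for $\mathbb N$. The constraint therefore gives $H'\subset H$. Both languages belong to the family, so by (F2), $H'$ is a trap $F_{t,d}$ of block $n$ with final $t$.

We can compute this $t$. In the exact cases it is part of the name of the guess. For $\mathcal F_5$, find the least number missing from $H'$. The next number that belongs to $H'$ is $t+2$.

*Case 1.* Infinitely many blocks have a retraction.

Then Lemma 3(b) applies.

*Case 2.* Almost all blocks have no retraction.

Run the learner on the text $0,1,2,\dots$ of block $n$. Let $g(n)$ be the least $x$ such that its guess $H$ after reading $0,\dots,x$ passes the following test. For $\mathcal F_5$, the test is $[0,x]\subseteq H$. For $\mathcal F_6$ and $\mathcal F_7$, the test is that the guess has the name $(n)$. The function $g$ is total and $B$-recursive.

Suppose block $n$ has no retraction and $x=g(n)\le c$. We choose a member $L\subseteq\mathbb N$ with $[0,x]\subseteq L\subset H$.

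- If $H=\mathbb N$, take $L=F_{t,c}$ with final $t$.
- Otherwise the family is $\mathcal F_5$, and $H=F_{t',d'}$ with $d'\ge x$. Take $L=F_{t,\min\{d',c\}}$ with final $t>t'$. Then $L\subseteq H$ and $t'+2\in H\setminus L$.

Continue $0,\dots,x$ to a text for $L$. The guess $H$ is never refuted and there is no retraction, so the learner guesses the language $H\ne L$ forever. This contradiction shows that $g(n)>c(n)$ for almost all $n$. Lemma 3(a) completes the proof. q.e.d.

*Proof of Theorem 1.* Necessity. Condition (P1) expresses inclusions between types that hold for every oracle, by the definitions and Lemma 1(2). Conditions (P2)–(P4) follow from Theorem 2.

Sufficiency. For an r.e. degree $\mathbf a$, let $\mathcal F_i(\mathbf a)$ be the family built from an r.e. set of that degree. Also let $\mathcal C=(0^*\setminus\{0^i\})_{i\in\mathbb N}$. This family is an antichain. Every finite subset of a member lies in a second member, so $\mathcal C$ has no $SMON$-certificate and no $SMON^d$-certificate.

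Theorems 2–4 and Lemma 2 give the following profiles. All these families belong to $LIM$.

| | $f$ | $u$ | $s_E$ | $s_P$ | $s_C$ | $w_E$ | $w_P$ | $w_C$ | $v_E$ | $v_P$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $\mathcal F_1(\mathbf a)$ | **a** | 0 | **a** | **a** | **a** | 0 | 0 | 0 | 0 | 0 |
| $\mathcal F_2(\mathbf a)$ | **a** | 0 | **a** | **a** | 0 | 0 | 0 | 0 | 0 | 0 |
| $\mathcal F_3(\mathbf a)$ | **a** | **a** | **a** | **a** | 0 | 0 | 0 | 0 | 0 | 0 |
| $\mathcal F_4(\mathbf a)^\bot$ | ∞ | ∞ | **a** | **a** | **a** | **a** | **a** | **a** | 0 | 0 |
| $\mathcal F_5(\mathbf a)$ | ∞ | ∞ | **a** | **a** | 0 | **a** | **a** | 0 | **a** | **a** |
| $\mathcal F_6(\mathbf a)$ | ∞ | ∞ | **a** | 0 | 0 | **a** | 0 | 0 | **a** | 0 |
| $\mathcal C$ | ∞ | ∞ | ∞ | ∞ | ∞ | 0 | 0 | 0 | 0 | 0 |

For $\mathcal F_2$ and $\mathcal F_3$, the entry $s_P$ equals $f$ because they are antichains. The next three families have $f=u=\infty$ because they are not antichains. By Lemma 2, profiles of sums are joins of profiles. Applying $\bot$ to $\mathcal F_5$ or $\mathcal F_6$ sets $v_E$ and $v_P$ to $\mathbf 0$ and leaves the other entries unchanged.

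Now let a tuple satisfying (P1)–(P4) be given.

*Case 1.* $u\ne\infty$.

All $w$- and $v$-entries are $\mathbf 0$, and $f=s_E=s_P$ is an r.e. degree with $f\ge u\vee s_C$. The required family is
$$\mathcal F_1(s_C)\oplus\mathcal F_2(f)\oplus\mathcal F_3(u).$$

*Case 2.* $u=\infty$, and hence $f=\infty$.

By (P1) and (P3), no $w$- or $v$-entry is $\infty$. Put
$$\mathcal W=\mathcal F_4(w_C)^\bot\oplus\mathcal F_5(w_P)^\bot\oplus\mathcal F_6(w_E)^\bot\oplus\mathcal F_5(v_P)\oplus\mathcal F_6(v_E).$$
By (P1), this family has the prescribed $f$-, $u$-, $w$- and $v$-entries. Its three strong-monotonic degrees are $w_E,w_P,w_C$.

If $s_C=\infty$, take $\mathcal W\oplus\mathcal C$. Otherwise no $s$-entry is $\infty$, and we take $\mathcal W\oplus\mathcal F_1(s_C)\oplus\mathcal F_2(s_P)$. Its strong-monotonic degrees are
$$w_E\vee s_P=s_E,\qquad w_P\vee s_P=s_P,\qquad w_C\vee s_C=s_C.$$
Both operations preserve regularity. q.e.d.

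The eleven distinct types of LZ are ordered as follows. Nine form a $3\times3$ grid, with rows $SMON$, $WMON$, $WMON^d$ and one column for each kind of hypothesis space. The other two are placed by $FIN\subseteq ESMON$ and $FIN\subseteq CSMON^d\subseteq EWMON$.

**Corollary 5.** *A set of these types is the set of all those containing a single indexed family if and only if it is upward closed in this order and respects the identities*
$$SMON\cap EWMON=ESMON,\qquad SMON\cap CSMON^d=FIN.$$
*There are exactly 22 such sets.*

*Proof.* The identities follow from Theorem 2. The empty set is realized by any family outside $LIM$ (Gold, 1967). Given a non-empty set as described, assign $\mathbf 0$ to its members and $\mathbf 0'$ to the other types, except that $f=u=\infty$ if $CSMON^d$ is absent. Theorem 1 applies.

The grid has $\binom63=20$ upward closed subsets. The first identity excludes one of them, leaving 19 sets without $CSMON^d$. If $CSMON^d$ is present, so are the two weak rows. Then either all types are present, or $FIN$ is absent and the strong-monotonic row contains nothing or only $CSMON$. This gives three more sets. q.e.d.

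In particular, the set of types at or above any given type is realized. This yields every separation in Proposition 2 and Theorems 8 and 9 of LZ.

Our families also handle two constraints that LZ did not treat. For a target $L$, the constraint $MON$ requires $H\cap L\subseteq H'\cap L$, and $MON^d$ requires $H'\setminus L\subseteq H\setminus L$ (cf. Lange, Zeugmann and Kapur, 1996).

**Corollary 6.** *Let $\mathbf a\ge\mathbf b$ be r.e. degrees. There is one family whose exact, class preserving and class comprising degrees are $\mathbf a,\mathbf b,\mathbf 0$ under each of $SMON$, $MON$, $MON^d$, $WMON$ and $WMON^d$.*

*Proof.* Take $\mathcal F_6(\mathbf a)\oplus\mathcal F_5(\mathbf b)$. The table settles three constraints. A successful $SMON$-learner obeys $MON$ and $MON^d$, which gives the remaining upper bounds.

For the lower bounds, a class preserving $MON$-learner obeys $WMON$, and a class preserving $MON^d$-learner obeys $WMON^d$. Indeed, if $S\subseteq H$, the input extends to a text for the target $L=H$. q.e.d.

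## 4. Arbitrary Turing Degrees

For four of the types, no assumption on the degrees is needed. The degree theorem of Meyer (2001) quoted in the introduction concerns the coordinate $w_E$ of the following result.

**Theorem 7.** *Let $w_E,w_P,v_E,v_P$ be arbitrary Turing degrees. Some family in $LIM$ has these degrees for $EWMON$, $WMON$, $EWMON^d$ and $WMON^d$, respectively, if and only if*
$$v_P\le v_E\le w_E\quad\text{and}\quad v_P\le w_P\le w_E\le\mathbf 0'.$$
*The family can be chosen to consist of regular languages and to belong to $CSMON$.*

*Proof.* Necessity follows from the inclusions between the types and Theorem 2(4).

For $\mathbf a\le\mathbf 0'$, build $\mathcal F_5(\mathbf a)$ and $\mathcal F_7(\mathbf a)$ from any set of that degree. By Theorems 3(1) and 4(2), both belong to $CSMON$. Their degrees for the four types are $(\mathbf a,\mathbf a,\mathbf a,\mathbf a)$ and $(\mathbf a,\mathbf 0,\mathbf a,\mathbf 0)$, respectively. By Lemma 2, the required family is
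$$\mathcal F_5(w_P)^\bot\oplus\mathcal F_7(w_E)^\bot\oplus\mathcal F_5(v_P)\oplus\mathcal F_7(v_E).$$
q.e.d.

Strong-monotonic learning behaves differently. Recall that $G$ is *1-generic* if, for every r.e. set of binary strings, some initial segment of $G$ either belongs to the set or has no extension in it.

**Theorem 8.** *If $G$ is 1-generic and $Y\in\{ESMON,SMON,CSMON\}$, then $Y[G]=Y$.*

*Proof.* Let an oracle machine enumerate an $SMON$-certificate $W^G$. The finite oracle strings $\tau$ on which it enumerates something other than a safe pair form an r.e. set. No initial segment of $G$ belongs to this set. Hence some initial segment $\sigma$ has no extension in it. Then $\bigcup_{\tau\supseteq\sigma}W^\tau$ is an r.e. set of safe pairs containing $W^G$, and Lemma 1 applies. q.e.d.

There are 1-generic degrees below $\mathbf 0'$, and none of them is $\mathbf 0$. Thus Theorem 1 becomes false if "r.e." is replaced by "below $\mathbf 0'$".

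## 5. Class Comprising and Exact Learning

LZ proved that every family in $CWMON$ is contained in one in $EWMON$ (their Corollary 14). They asked whether the same holds for strong-monotonic learning. The obstacle is that the given learner need not behave well on the additional hypotheses.

We replace these hypotheses by the finitely generated sets of a decidable closure operator. Closure systems have been used in learning from positive data before (cf. de Brecht et al., 2006). The point here is to extract a decidable one from an arbitrary class comprising learner.

**Theorem 9.** *An indexed family belongs to $CSMON$ if and only if its range is contained in that of an indexed family $\mathcal G\in ESMON$.*

*Proof.* Sufficiency is immediate. For necessity, identify the strings effectively with $\mathbb N$. Let $(T_k,j_k)_{k\in\mathbb N}$ be a recursive enumeration of an $SMON$-certificate for $\mathcal L$, with repetitions allowed. Put
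$$Q_k=H_{j_k},\qquad b_k=\max(T_k\cup\{k\}),\qquad P_k=Q_k\cap[0,b_k].$$
Call a set $Z$ *closed* if, for all $k$, the inclusion $P_k\subseteq Z$ implies $Q_k\subseteq Z$. Since $T_k\subseteq P_k$, every member of $\mathcal L$ is closed.

For a finite non-empty set $T$, define $\operatorname{cl}(T)$ by recursion on $y$:
$$y\in\operatorname{cl}(T)\iff y\in T\ \text{ or }\ \exists k\,\bigl[\,b_k<y,\ P_k\subseteq\operatorname{cl}(T),\ y\in Q_k\,\bigr].$$
The condition $b_k<y$ implies $k<y$ and $P_k\subseteq[0,y)$. Hence the recursion terminates, and the sets $\operatorname{cl}(T)$ form an indexed family $\mathcal G$.

*Claim.* $\operatorname{cl}(T)$ is the least closed superset of $T$.

Let $P_k\subseteq\operatorname{cl}(T)$ and $y\in Q_k$. If $y\le b_k$, then $y\in P_k$. If $y>b_k$, the recursion puts $y$ into $\operatorname{cl}(T)$. So $\operatorname{cl}(T)$ is closed. Induction on $y$ shows that each of its elements belongs to every closed superset of $T$. This proves the claim.

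Every $L\in\mathcal L$ equals some $Q_k$. The claim gives $Q_k\subseteq\operatorname{cl}(P_k)\subseteq L$, so $L$ belongs to $\mathcal G$.

Every member of $\mathcal G$ that contains $T$ is closed, and hence contains $\operatorname{cl}(T)$. Thus the pairs $(T,\operatorname{cl}(T))$ form an r.e. $SMON$-certificate for $\mathcal G$ with respect to itself. By Lemma 1, $\mathcal G\in ESMON$. q.e.d.

## 6. Conclusions and Open Problems

For r.e. degrees, conditions (P1)–(P4) are the only relations between the difficulties of a family in the hierarchy of LZ. The exact strong-monotonic degree is determined by two other entries. The exact weak-monotonic and dual weak-monotonic degrees, in contrast, can lie anywhere below $\mathbf 0'$ that the inclusions permit.

Three problems remain. First, we have not classified full profiles with entries that are not r.e., and Theorem 8 shows that further conditions are needed there. Second, our classification concerns families whose successful oracles, if any, have a least degree. It would be useful to describe the possible sets of oracles in general. Third, Corollary 6 treats $MON$ and $MON^d$, but it does not determine all their joint relations with the other types.

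## 7. References

[1] Angluin, D. (1980), Inductive inference of formal languages from positive data, *Information and Control* **45**, 117–135.

[2] Berger, J., et al. (2020), Maps for learning indexable classes, arXiv:2010.09460.

[3] de Brecht, M., Kobayashi, M., Tokunaga, H., and Yamamoto, A. (2006), Families of closed sets and inductive inference from positive data, *RIMS Kôkyûroku* **1489**.

[4] Gold, E.M. (1967), Language identification in the limit, *Information and Control* **10**, 447–474.

[5] Jain, S., Stephan, F., and Ye, N. (2008), Prescribed learning of indexed families, *Fundamenta Informaticae* **83**, 159–175.

[6] Jantke, K.P. (1991), Monotonic and non-monotonic inductive inference, *New Generation Computing* **8**, 349–360.

[7] Kapur, S. (1992), Monotonic language learning, *in* "Proceedings 3rd Workshop on Algorithmic Learning Theory," pp. 147–158.

[8] Lange, S., and Zeugmann, T. (1992), Types of monotonic language learning and their characterization, *in* "Proceedings 5th Annual ACM Workshop on Computational Learning Theory," pp. 377–390.

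[9] Lange, S., and Zeugmann, T. (1993), The learnability of recursive languages in dependence on the hypothesis space, report dated July 28, 1993.

[10] Lange, S., Zeugmann, T., and Kapur, S. (1996), Monotonic and dual monotonic language learning, *Theoretical Computer Science* **155**, 365–410.

[11] Meyer, L. (2001), Aspects of complexity of probabilistic learning under monotonicity constraints, *Theoretical Computer Science* **268**, 275–322.

[12] Miller, W., and Martin, D.A. (1968), The degrees of hyperimmune sets, *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* **14**, 159–166.

[13] Wiehagen, R. (1991), A thesis in inductive inference, *in* "Nonmonotonic and Inductive Logic," Lecture Notes in Artificial Intelligence 543, pp. 184–207.

[14] Zeugmann, T., Lange, S., and Kapur, S. (1995), Characterizations of monotonic and dual monotonic language learning, *Information and Computation* **120**, 155–173.
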